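\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution with long-memory errors:\\ minimax rates over all layouts of straight profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known convergence rates in anisotropic functional deconvolution refer to $M$ parallel profiles with $N$ observations each. We determine how far they can be improved by moving and turning the profiles. For regular-smooth kernels of degree $\nu$ and Gaussian errors satisfying the eigenvalue condition of Benhaddou (2017), with a separate memory parameter for each profile, we prove a lower bound for every layout of straight profiles of length between one and two, including random and sequential layouts. If $\ln M=o(N)$, a single random layout attains this bound, adaptively and within a logarithmic factor, over Besov balls of mixed smoothness $s_1,s_2>1/2$ with $p\ge2$. The same holds for $1\le p<2$ if $s_1,s_2>1/p$ and $M$ exceeds a suitable power of $N$. With a common memory parameter and $\nu>1/2$, the rate has five regimes. With a common memory parameter and sufficiently many profiles, it beats the rate for parallel profiles by a power exactly when $s_1<(2\nu+1)s_2$, and its exponent is the same for all $\nu\ge1/2$.

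\medskip
{\bf Keywords and phrases:} Anisotropic functional deconvolution, Besov space, long memory, optimal design, minimax convergence rates

{\bf AMS (2000) Subject Classification:} 62G05, 62G20, 62K05
\end{abstract}

\section{Introduction.}

Suppose that a function $f$ of two variables, with period one in each, is recorded along $M$ straight profiles, and that every record is blurred in the direction of its profile:
\begin{equation}\label{model}
Y_{il}=\int_0^1 f(z_l+y\theta_l)\,g_l(t_i-y)\,dy+\sigma\xi_{il},\qquad t_i=i/N,\quad i=1,\dots,N,\quad l=1,\dots,M.
\end{equation}
Profile $l$ starts at $z_l\in[0,1]^2$ and has direction $\theta_l\in\mathbb R^2$, where $1\le|\theta_l|\le2$. The kernels $g_l$ are known, real, periodic and integrable. The vectors $(\xi_{il})_{i\le N}$ are independent, centered and Gaussian, with covariance matrices $\Sigma^l_N$. We call the collection of the pairs $(z_l,\theta_l)$ the \emph{layout}. The parallel layout $z_l=(0,l/M)$, $\theta_l=(1,0)$ gives the model of Benhaddou (2017), whose condition on the errors we keep.

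\medskip\noindent
{\bf Assumption A.1.} There are known $\alpha_l\in(0,1]$ and constants $0<c_1\le c_2$ such that all eigenvalues of $\Sigma_N^l$ lie in $[c_1N^{1-\alpha_l},c_2N^{1-\alpha_l}]$, $l=1,\dots,M$.

\medskip
Functional deconvolution goes back to Pensky and Sapatinas (2009). Benhaddou, Pensky and Picard (2013) treated bivariate functions under white noise, with seismic inversion in mind. For kernels of degree $\nu$ and Besov balls of mixed smoothness $(s_1,s_2)$ they obtained the exponent
\begin{equation}\label{d0}
d_0=\min\Big\{\frac{2s_2}{2s_2+1},\ \frac{2s_1}{2s_1+2\nu+1},\ \frac{2s_1'}{2s_1'+2\nu}\Big\},\qquad s_i'=s_i-(1/p-1/2)_+ .
\end{equation}
Benhaddou (2017) added long memory, in the form introduced by Benhaddou et al.\ (2014), and stated the rate $(MN^{\alpha^*})^{-d_0}$ with $\alpha^*=\max_l\alpha_l$. Later work covers fractional sheets (Benhaddou and Liu (2018)) and irregularly spaced observations (Benhaddou (2019)). In all of these papers the profiles are parallel.

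Other fields suggest that this restriction is costly. Rav-Acha and Peleg (2005) showed that images blurred in different directions complement each other. Interpolation from two crossing families of lines exploits mixed smoothness (Gordon (1971)), and Gr\"ochenig et al.\ (2015) optimize sampling trajectories for band-limited fields. In tomography, where each line yields only an integral, the degree of ill-posedness is $1/2$ (Johnstone and Silverman (1990), Korostelev and Tsybakov (1991)), and it changes with the distribution of the angles (Hohmann and Holzmann (2015)). We know of no earlier minimax analysis of \eqref{model} in which the layout is free.

Our aim is to find the best rate that any layout can deliver. Theorem~\ref{th:low} gives a lower bound for all $M$, $N$ and $\alpha_1,\dots,\alpha_M$, even when each profile is placed after the previous ones have been observed. Theorems~\ref{th:up} and~\ref{th:sparse} match it up to logarithms with one random layout. They require $\ln M=o(N)$, $\min(s_1,s_2)>\max(1/p,1/2)$ and, if $p<2$, that $M$ exceed a power of $N$. When there are sufficiently many profiles, the optimal rate is
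\begin{equation}\label{d}
\Big(\sum_{l=1}^MN^{\alpha_l}\Big)^{-d},\qquad d=\frac{2\bar s}{2\bar s+1},\qquad \bar s=\min\Big\{s_1,\ s_2,\ \frac{s_1+s_2}{2+\min(2\nu,1)}\Big\}.
\end{equation}
For example, if $s_1=s_2=\nu=2$, the exponent rises from $d_0=4/9$ to $d=8/11$. As $\nu\to\infty$, $d_0$ tends to zero while $d$ stays at $8/11$. The reason is that a plane wave of frequency $m$ appears on profile $l$ with frequency $m\cdot\theta_l$, so a profile almost perpendicular to $m$ hardly blurs it. With fewer profiles this mechanism saturates, and three more regimes appear (Corollary~\ref{cor:rates}). Corollary~\ref{cor:fgn} treats stationary long-memory errors with a common memory parameter.

\section{Estimation Algorithm.}

Write $\br y=\max(1,|y|)$ and $e(y)=\exp(2\pi\sqrt{-1}\,y)$, and put
\[
n_l=N^{\alpha_l},\qquad n=\sum_{l}n_l,\qquad L=\lceil\ln(MN)\rceil .
\]
Let $f_m$, $m\in\ZZ^2$, and $g_{l,k}$, $k\in\ZZ$, be the Fourier coefficients of $f$ and $g_l$, and let $\|\cdot\|$ be the $L^2$-norm. Positive constants $c,C$ may depend on $\sigma$ and on the constants in Assumptions A.1--A.3, but not on $M$, $N$ or the $\alpha_l$.

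\medskip\noindent
{\bf Assumption A.2.} For some $\nu,K_1,K_2>0$ and all $k,l$, one has $K_1\br k^{-2\nu}\le|g_{l,k}|^2\le K_2\br k^{-2\nu}$.

\medskip
Put $\mu=\min(2\nu,1)$. For $1\le a\le b$ and $u,R>0$, define
\begin{equation}\label{kappa}
\kappa(a,b,u)=\min\Big\{b,\ u^{\frac1{2\nu+1}},\ ua^{-\mu},\ (ua^{-\mu})^{\frac{\mu}{2\nu}}\Big\},\qquad Q(a,b,R)=\sum_{l=1}^M\kappa(a,b,Rn_l).
\end{equation}
Informally, $\kappa$ counts the degrees of freedom of an $a\times b$ image that one well placed profile can resolve at signal-to-noise ratio $u$. Note that $\kappa=ua^{-\mu}$ if $u\le1$, and that
\begin{equation}\label{mono}
Q(a,b,R)/b\ \text{ is nonincreasing in $a$ and in $b$, and nondecreasing in $R$.}
\end{equation}

\noindent{\bf The layout.} The profiles are drawn independently of each other and of the errors. The point $z_l$ is uniform on $[0,1]^2$. Independently, $\theta_l$ equals $(\vartheta_l,1)$ or $(1,\vartheta_l)$ with probability $1/2$ each, where $\vartheta_l$ has density
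\begin{equation}\label{layout}
w(\vartheta)\propto\big(|\vartheta|+1/(MN)\big)^{-1},\qquad|\vartheta|\le1 .
\end{equation}

\noindent{\bf Estimates from one profile.} Let $\tilde Y_{k,l}=N^{-1}\sum_iY_{il}e(-kt_i)$, and define $\tilde\xi_{k,l}$ in the same way. If $\sum|f_m|<\infty$, then
\begin{equation}\label{dft}
\tilde Y_{k,l}=\sum_mf_m\,e(m\cdot z_l)\,\Gamma_{k,l}(m\cdot\theta_l)+\sigma\tilde\xi_{k,l},\qquad
\Gamma_{k,l}(x)=\sum_{j\equiv k\ (\mathrm{mod}\ N)}g_{l,j}\Lambda(x-j),
\end{equation}
where $\Lambda(x)=\int_0^1e(xy)\,dy$. By A.1, $\EE|\tilde\xi_{k,l}|^2\le c_2/n_l$.

Let $a(m)\le b(m)$ be the smaller and the larger of $\br{m_1},\br{m_2}$, each rounded up to a power of two. A \emph{block} $\Delta$ with parameters $(a,b)$ consists of the $m$ with $a(m)=a$, $b(m)=b$ and $|m_1|\ge|m_2|$, or of those with $a(m)=a$, $b(m)=b$ and $|m_1|<|m_2|$. We give all formulas for the first kind. For the second, exchange the coordinates.

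Fix $R\in(0,1]$ and a block $\Delta$. Put $\kappa_l=\kappa(a,b,Rn_l)$. Let $h_l=\max(\kappa_l,1)$ if $\nu\ge1/2$, and $h_l=\max(\kappa_l,a)$ if $\nu<1/2$. For $m\in\Delta$, let $J_{m,l}=\{\vartheta\in[-1,1]:|m_1\vartheta+m_2|\le h_l\}$ and
\begin{equation}\label{one}
\tilde f_{m,l}=\frac{2\,\II\big(\theta_l=(\vartheta_l,1),\ \vartheta_l\in J_{m,l}\big)}{w(\vartheta_l)\,|J_{m,l}|}\cdot\frac{e(-m\cdot z_l)\,\tilde Y_{k,l}}{\Gamma_{k,l}(m\cdot\theta_l)},
\end{equation}
where $k$ is the integer nearest to $m\cdot\theta_l$.

Sort the profiles by decreasing $\alpha_l$ and deal them cyclically into $L^2$ batches. A batch $\mathcal B$ yields the estimate
\begin{equation}\label{batch}
\tilde f_m=\sum_{l\in\mathcal B}\kappa_l\tilde f_{m,l}\Big/\sum_{l\in\mathcal B}\kappa_l=f_m+\varepsilon_m+\eta_m .
\end{equation}
Here $\varepsilon_m$ is the contribution of the errors $\xi_{il}$, and $\eta_m$ is the error that would remain if $\sigma$ were zero. Call $\Delta$ \emph{active at level $R$} if
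\[
\lambda_\Delta:=\frac{Q(a,b,R)}{L^7ab}\ge1 .
\]
An active block has $b\le Q(a,b,R)\le MN$, so there are at most $CL^2$ of them.

\begin{lemma}\label{lem:var}
Let A.1 and A.2 hold, let $\sum|f_m|<\infty$, and let $N\to\infty$ with $\ln M=o(N)$. The variables $\varepsilon_m$ of the active blocks are centered and uncorrelated. For an active block $\Delta$ and $Q=Q(a,b,R)$,
\begin{equation}\label{var}
\max_{m\in\Delta}\EE|\varepsilon_m|^2\le\frac{CL^3R}{Q},\qquad
\sum_{m\in\Delta}\EE|\eta_m|^2\le\frac{CL^4ab}{Q}\sum_{m'\in\ZZ^2}v_\Delta(m')|f_{m'}|^2 .
\end{equation}
Here $v_\Delta(m')=a/a(m')$ if $a(m')\le a$ and $b(m')\le b$, and $v_\Delta(m')=1$ otherwise. If $R\le1/N$, then \eqref{var} holds with $v_\Delta\equiv1$.
\end{lemma}

The error $\eta_m$ is linear in $f$, so it can be reduced by estimating residuals. This device comes from Monte Carlo approximation (Wasilkowski and Wo\'zniakowski (2007), Krieg (2019)).

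\medskip\noindent
{\bf The estimator for $p\ge2$.} A \emph{run} at level $R$ starts from $f^{(0)}=0$ and has $L$ stages. At stage $i$, take a new batch and subtract from its data the noiseless data of $f^{(i-1)}$. Apply \eqref{batch} to these residuals on all active blocks, and add the resulting trigonometric polynomial to $f^{(i-1)}$ to obtain $f^{(i)}$. The $L^2$ batches provide $L$ independent runs, with outputs $\hat f_{R,1},\dots,\hat f_{R,L}$.

The level is chosen from $\mathcal G=\{1,1/2,1/4,\dots\}\cap[1/(MN),1]$ by Lepski's (1990) method, combined with a majority vote as in Nemirovsky and Yudin (1983). Call a function $\phi$ \emph{$R$-compatible} if $\|\phi\|\le L$ and, for every $R'\ge R$ in $\mathcal G$, more than half of the runs satisfy $\|\phi-\hat f_{R',j}\|^2\le2R'$. Let $\hat f$ be an $R$-compatible function for the smallest $R\in\mathcal G$ for which one exists, and let $\hat f=0$ if there is none. Projection onto the finite-dimensional space of active frequencies at level $1$ preserves compatibility, so the choice can be made measurably.

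\medskip\noindent
{\bf The estimator for $p<2$.} Let $\Psi_\omega$, $\omega=(j_1,k_1,j_2,k_2)$, be the tensor product basis of periodized Meyer wavelets, and let $\beta_\omega$ be the coefficients of $f$. To the level $(j_1,j_2)$ attach $a=2^{\min(j_1,j_2)}$ and $b=2^{\max(j_1,j_2)}$. The spectrum of $\Psi_\omega$ lies in blocks with parameters comparable to these.

Take $R=1/N$, and keep the wavelets whose spectrum lies in active blocks. Start from $f^{(0)}=0$. At stage $i=1,\dots,L$, apply the residual step above to $f^{(i-1)}$ separately with each of $L$ new batches. Taking real parts, this gives $L$ estimates of each kept $\beta_\omega$. The corresponding coefficient of $f^{(i)}$ is their median, soft-thresholded at
\[
T_\omega=L^2(a^\mu/n)^{1/2}.
\]
The other coefficients are zero. Finally, put $\check f=f^{(L)}\,\II(\|f^{(L)}\|\le L)$.

\section{Convergence rates and asymptotic optimality.}

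Let $s_-=\min(s_1,s_2)$, $s_+=\max(s_1,s_2)$, $S=s_1+s_2$ and $s_i^*=s_i+1/2-1/p$.

\medskip\noindent
{\bf Assumption A.3.} One has $1\le p,q\le\infty$, $s_->\max(1/p,1/2)$ and $A>0$, and $f$ belongs to
\[
B^{s_1,s_2}_{p,q}(A)=\Big\{f:\ \Big(\sum_{j_1,j_2}2^{(j_1s_1^*+j_2s_2^*)q}\Big(\sum_{k_1,k_2}|\beta_\omega|^p\Big)^{q/p}\Big)^{1/q}\le A\Big\}.
\]
Using sufficiently regular Daubechies wavelets in the second variable, as Benhaddou (2017) does, gives an equivalent norm.

A layout is \emph{sequential} if the label, starting point and direction of each profile may depend on the earlier observations and on external randomization. Fixed and random layouts are special cases. Define
\[
\mathcal R_{MN}=\inf_{\text{sequential layouts}}\ \inf_{\tilde f}\ \sup_{f\in B^{s_1,s_2}_{p,q}(A)}\EE\|\tilde f-f\|^2 .
\]
Here and below, expectations include the randomness of the layout. The rate is given by
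\begin{equation}\label{r}
r_{MN}=\sup\Big\{\rho(a,b)^{-2}:\ 1\le a\le b,\ \ Q\big(a,b,\rho(a,b)^{-2}\big)\le ab\Big\},\qquad\rho(a,b)=a^{s_+}b^{s_-},
\end{equation}
where $a$ and $b$ are real. Since $Q(a,b,R)\le\min(Mb,Rna^{-\mu})$, the condition in \eqref{r} holds for $a=b=M$, for $a=1$, $b=n^{1/(2s_-+1)}$, and for $a=b=n^{1/(2S+2+\mu)}$. With $d$ as in \eqref{d}, it follows that
\begin{equation}\label{rlow}
\max\{M^{-2S},n^{-d}\}\le r_{MN}\le1 .
\end{equation}

\begin{theorem}\label{th:low}
Under A.1--A.3, for all $M\ge1$ and $N\ge2$,
\[
\mathcal R_{MN}\ge c\,r_{MN}\quad\text{if }\nu\ne1/2,\qquad\qquad\mathcal R_{MN}\ge c\,r_{MN}L^{-2S}\quad\text{if }\nu=1/2 .
\]
\end{theorem}

The upper bound for $p\geq 2$ rests on the following deviation inequality. Let $H(R)$ be the sum of $|f_m|^2$ over the blocks that are not active at level $R$. By \eqref{mono}, $H$ is nonincreasing.

\begin{lemma}\label{lem:dev}
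Let A.1--A.3 hold, and let $N\to\infty$ with $\ln M=o(N)$. If $R\in\mathcal G$ and $H(R)\le R$, then $\Pr(\|\hat f_{R,j}-f\|^2>2R)\le C/L$ for each $j$.
\end{lemma}

\begin{theorem}\label{th:up}
Let A.1--A.3 hold with $p\ge2$, and let $N\to\infty$ with $\ln M=o(N)$. Under the layout \eqref{layout},
\[
\sup_{f\in B^{s_1,s_2}_{p,q}(A)}\EE\|\hat f-f\|^2\le C\,r_{MN}\,L^{14S+3}.
\]
\end{theorem}

Let $\bar s'$, $S'$ and $\rho'$ be defined as $\bar s$, $S$ and $\rho$, with $s_i'$ in place of $s_i$.

\begin{theorem}\label{th:sparse}
Let A.1--A.3 hold with $p<2$. Then $2\bar s'>d$. Fix $\gamma>2\bar s'/(2\bar s'-d)$, and let $N\to\infty$ with $M\ge N^\gamma$ and $\ln M=o(N)$. Under the layout \eqref{layout},
\[
\sup_{f\in B^{s_1,s_2}_{p,q}(A)}\EE\|\check f-f\|^2\le C\,n^{-d}L^6\le C\,r_{MN}L^6 .
\]
\end{theorem}

The layout depends only on $MN$, and neither estimator uses $s_1,s_2,p,q,A$ or $\sigma$. The next statement evaluates the rate.

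\begin{corollary}\label{cor:rates}
(a) If $\max_ln_l\le n^d$, in particular if $M\ge N^{1/d}$, then $r_{MN}=n^{-d}$.

(b) If all $\alpha_l$ equal $\alpha$, then $r_{MN}$ is the largest of the five numbers
\begin{gather*}
(MN^\alpha)^{-\frac{2s_-}{2s_-+1}},\qquad(MN^\alpha)^{-\frac{2S}{2S+2+\mu}},\qquad(M^{2\nu+1}N^\alpha)^{-\frac{2s_-}{2s_-+2\nu+1}},\\
(M^{2\nu}N^\alpha)^{-\frac{2S}{2S+4\nu+1}}\,\II(\nu>1/2),\qquad M^{-2S}.
\end{gather*}
\end{corollary}

A fixed stationary sequence cannot satisfy A.1 with $\alpha_l<1$, because the smallest eigenvalue of its covariance matrix is at most its variance. Fractional Gaussian noise and fractional ARIMA errors are covered by the following statement instead.

\begin{corollary}\label{cor:fgn}
In place of A.1, suppose that the errors on each profile are stationary, with spectral density between $c_1|x|^{\alpha-1}$ and $c_2|x|^{\alpha-1}$ on $[-\pi,\pi]$, for one fixed $\alpha\in(0,1]$. Let $\bar\nu=\nu-(1-\alpha)/2>0$. Put $\alpha_l=\alpha$, replace $\nu$ by $\bar\nu$ in the conclusions, and let constants depend on $\alpha$. Then Theorem~\ref{th:low} holds. If $\bar\nu\ge1/2$, Theorems~\ref{th:up} and~\ref{th:sparse} hold for the estimators applied to prefiltered data. If $\bar\nu<1/2$, Theorem~\ref{th:up} holds in this sense provided $M\le N$.
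\end{corollary}

\begin{remark}{\rm
{\bf(i)} If $s_1\ge(2\nu+1)s_2$, then $\bar s=s_2$ and $d=d_0$, so no layout improves the exponent \eqref{d0}. If $s_1<(2\nu+1)s_2$, each of the three numbers defining $\bar s$ exceeds $s_1/(2\nu+1)$, so $d>d_0$. Since $d$ does not involve $p$, the sparse regime of \eqref{d0} has no counterpart in \eqref{d}.

\noindent{\bf(ii)} For $\nu>1/2$, all five terms of Corollary~\ref{cor:rates}(b) are needed. The third exceeds the first exactly when $N^\alpha>M^{2s_-}$, and the fourth exceeds the second exactly when $N^\alpha>M^{S+1/2}$. The former transition is visible in the maximum when $S>3s_-$, and the latter when $s_1=s_2$. The fifth term prevails when $N$ is large enough relative to $M$.

\noindent{\bf(iii)} Theorem~\ref{th:low} applies to the parallel layout. It shows that the upper bound in Theorem~2 of Benhaddou (2017), in the version of September 2017, needs additional hypotheses. Take $M=N$, $\alpha_1=1$, $\alpha_2=\dots=\alpha_M=\alpha<1$ and $s_1\ge(2\nu+1)s_2$. Up to logarithms, that bound is $N^{-2d_0}$, whereas by \eqref{rlow} every layout has risk at least $N^{-(1+\alpha)d_0}$. Under the best layout with many profiles, the effective sample size is $\sum_lN^{\alpha_l}$ rather than $MN^{\alpha^*}$. Weighting the profiles according to their memory was suggested in Remark~9 of Benhaddou (2019).

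\noindent{\bf(iv)} The powers of $L$ have not been optimized. The upper bounds average the risk over the layout, and we do not prove them for a deterministic layout. For $p<2$ and few profiles, we do not know whether Theorem~\ref{th:low} is sharp.
}\end{remark}

\section{Proofs.}

\subsection{Proof of the lower bounds.}

The problem is symmetric in the two variables, so assume that $s_1\le s_2$. For integers $1\le a\le b$, divide the unit square into $D=ab$ cells of size $b^{-1}\times a^{-1}$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^2$. Let $\Phi_1,\dots,\Phi_D$ be its rescaled copies on the cells, extended periodically, and put
\[
f_\zeta=\tau\sum_{j=1}^D\zeta_j\Phi_j,\qquad\zeta\in\mathbb R^D .
\]
If $\zeta\in[-1,1]^D$, the derivative of $f_\zeta$ of order $(i_1,i_2)$ is bounded by $C\tau b^{i_1}a^{i_2}$. For a fixed integer $\ell>s_2$, its wavelet coefficients therefore satisfy
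\[
|\beta_\omega|\le C\tau2^{-(j_1+j_2)/2}\min(1,b2^{-j_1})^\ell\min(1,a2^{-j_2})^\ell .
\]
Summing over the levels bounds the Besov norm by $C\tau\rho(a,b)$. We take $\tau=c_0/\rho(a,b)$, with $c_0\le1$ so small that all these $f_\zeta$ belong to $B^{s_1,s_2}_{p,q}(A)$.

After multiplication by $\sigma^{-1}(\Sigma_N^l)^{-1/2}$, the observations on profile $l$ have distribution $\mathcal N(B_l\zeta,I_N)$ for some $N\times D$ matrix $B_l$. The following lemma bounds the information in this matrix, wherever the profile lies.

\begin{lemma}\label{lem:one}
For every $(z_l,\theta_l)$ there is a decomposition $B_l=B_l'+B_l''$ such that
\[
\operatorname{rank}B_l'+\|B_l''\|_{HS}^2\le C\,\kappa(a,b,\tau^2n_l)\,[\ln(2a)]^{\II(\nu=1/2)},
\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\end{lemma}

\noindent{\bf Proof.} Put $u=\tau^2n_l$ and $v=ua^{-\mu}$, and drop the index $l$. Write $\theta=(\theta^{(1)},\theta^{(2)})$ and $F=b|\theta^{(1)}|+a|\theta^{(2)}|$, so that $a\le F\le3b$. The profile meets at most $CF$ cells. Hence $\operatorname{rank}B\le Cb$, which settles the case where the minimum in \eqref{kappa} is $b$.

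The traces $\phi_j(y)=\Phi_j(z+y\theta)$, $0\le y\le1$, have disjoint supports and satisfy $|\phi_j|\le1$ and $|\phi_j'|\le CF$. Each support has measure at most $C/F$, because the profile meets boundedly many periodic copies of a cell and spends time at most $2/F$ in each. By Cauchy--Schwarz, for $\psi\in L^2[0,1]$,
\begin{equation}\label{bessel}
\sum_j\Big|\int_0^1\phi_j\psi\Big|^2\le\frac CF\|\psi\|^2,\qquad\sum_j\Big|\int_0^1\phi_j'\psi\Big|^2\le CF\|\psi\|^2 .
\end{equation}

Let $k_0=0$ or $k_0\ge1$, and put $k_1=\max(k_0,F)$. Let $B'$ be the part of $B$ produced by the frequencies $|k|<k_0$ of the kernel, so that $\operatorname{rank}B'\le3k_0$. To the frequencies $k_0\le|k|<k_1$ we apply the first inequality in \eqref{bessel}. The part of the kernel with $|k|\ge k_1$ has a periodic primitive $G$ with $\|G\|_\infty\le Ck_1^{-\nu}$ and $\|G\|^2\le Ck_1^{-2\nu-1}$. Its convolution with $\phi_j$ at a point $t$ equals
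\[
\big(\phi_j(0)-\phi_j(1)\big)G(t)+\int_0^1\phi_j'(y)G(t-y)\,dy .
\]
By \eqref{bessel} and $F\le k_1$, the squares of these numbers sum over $j$ to at most $Ck_1^{-2\nu}$. Summing over the $N$ points $t_i$ and using A.1, we obtain
\begin{equation}\label{hs}
\|B''\|_{HS}^2\le Cu\Big(\frac1F\sum_{k_0\le|k|<k_1}\br k^{-2\nu}+k_1^{-2\nu}\Big).
\end{equation}
We use three choices of $k_0$.
\begin{itemize}
\item For $k_0=0$, the right side of \eqref{hs} is at most $CuF^{-\mu}\le Cv$ if $\nu\ne1/2$. If $\nu=1/2$, it is at most $Cu\ln(2F)/F\le Cv\ln(2a)$.
\item For $k_0\ge1$, the sum has at most $3F$ terms, so the right side is at most $Cuk_0^{-2\nu}$. If $u\ge1$, the choice $k_0=u^{1/(2\nu+1)}$ gives a total of $Cu^{1/(2\nu+1)}$.
\item For $k_0\ge1$ and $\nu>1/2$, the right side is at most $Cuk_0^{1-2\nu}/F\le Cvk_0^{1-2\nu}$. If $v\ge1$, the choice $k_0=v^{1/(2\nu)}$ gives a total of $Cv^{1/(2\nu)}$.
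\end{itemize}
The second entry of \eqref{kappa} is at least $v$ when $u<1$. The fourth is at least $v$ when $v<1$ or $\nu\le1/2$. So all cases are covered. $\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:low}.} Choose $(a_0,b_0)$ satisfying the condition in \eqref{r}, with $R=\rho(a_0,b_0)^{-2}\ge r_{MN}/2$. By \eqref{rlow}, $a_0\le2M$. Apply the construction above with $a=\lceil\lambda a_0\rceil$ and $b=\lceil\lambda b_0\rceil$, where $\lambda\ge1$. Then $c\lambda^{-2S}R\le\tau^2\le R$, and \eqref{mono} gives
\[
Q(a,b,\tau^2)\le(b/b_0)\,Q(a_0,b_0,R)\le a_0b\le D/\lambda .
\]
Let $\lambda$ be a large constant if $\nu\ne1/2$, and a large constant times $L$ if $\nu=1/2$. By Lemma~\ref{lem:one}, every placement of the profiles satisfies
\[
\sum_l\big(\operatorname{rank}B_l'+\|B_l''\|_{HS}^2\big)\le D/4 .
\]
The common null space of the $B_l'$ has dimension at least $3D/4$, and on it the quadratic form $\sum_l|B_l\zeta|^2$ has trace at most $D/4$. Hence this form is at most $|\zeta|^2$ on a subspace of dimension $k=\lceil D/2\rceil$.

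We finish with a truncated Gaussian prior, in the manner of Heinrich (1992). Fix a sequential layout and an estimator $\tilde f$, and let $f_{\tilde\zeta}$ be the projection of $\tilde f$ onto the span of the $\Phi_j$. Let $\zeta\sim\mathcal N(0,I_D)$. The rules that select the profiles do not involve $\zeta$. Given the observations and the layout, $\zeta$ is therefore Gaussian with covariance $(I_D+\sum_lB_l^TB_l)^{-1}$. By the Courant--Fischer theorem, $k$ eigenvalues of this matrix are at least $1/2$. Anderson's inequality and the bound $\Pr(\chi_k^2\le xk)\le(3x)^{k/2}$ give, for $\epsilon=4^{-4}/12$,
\[
\Pr\big(|\tilde\zeta-\zeta|^2\le\epsilon D\big)\le\Pr(\chi_k^2\le4\epsilon k)\le(12\epsilon)^{D/4}=4^{-D}.
\]
On the other hand, $\Pr(\zeta\in[-1,1]^D)\ge2^{-D}$. Under the prior conditioned on this cube, $|\tilde\zeta-\zeta|^2>\epsilon D$ thus has probability at least $1/2$. Since $\|\tilde f-f_\zeta\|^2\ge c\tau^2|\tilde\zeta-\zeta|^2/D$, the maximal risk is at least $c\tau^2\ge c\lambda^{-2S}r_{MN}$. $\Box$

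\subsection{Proof of the upper bounds.}

{\bf Proof of Lemma~\ref{lem:var}.} In Steps 1--4 we consider one profile and drop the index $l$, except in $n_l$. Put $u=Rn_l\le N$ and $F=\max(a,h)$. Then $\max(1,\kappa)\le h\le F\le b\le MN$, and
\begin{equation}\label{key}
\kappa Fh^{2\nu-1}\le u .
\end{equation}
Indeed, if $\kappa\ge a$, the left side equals $\kappa^{2\nu+1}$. If $\kappa<a$, it equals $\kappa a^{2\nu}$ for $\nu<1/2$, and either $a\kappa$ or $a\kappa^{2\nu}$ for $\nu\ge1/2$. In each case it is at most $u$ by \eqref{kappa}.

\medskip\noindent
\underline{Step 1: the denominator in \eqref{one}.} We have $|\Lambda(x)|\le1/\br x$, and $|\Lambda(x)|\ge2/\pi$ for $|x|\le1/2$. Let $j=j(k,x)$ be an integer congruent to $k$ modulo $N$ that is nearest to $x$. Then
\begin{equation}\label{alias}
|\Gamma_k(x)-g_j\Lambda(x-j)|\le CE(j),\qquad E(j)=\sum_{i\ne0}\frac{\br{j+iN}^{-\nu}}{|i|N}\le\frac CN .
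\end{equation}
The last bound follows from H\"older's inequality, since $\br{j+iN}\ge\br{i-i_0}/2$ for the integer $i_0$ nearest to $-j/N$.

We claim that $E(k)=o(\br k^{-\nu})$ uniformly in $|k|\le2h$. If $\nu\ge1/2$, then $h\le N^{1/(2\nu+1)}$, so $\br k^\nu\le CN^{1/2}$ and \eqref{alias} suffices. The same is true if $\nu<1/2$ and $|k|\le N$. Now let $\nu<1/2$ and $N<|k|\le2MN$. The terms of $E(k)$ with $|k+iN|<|k|/2$ have $|i|N>|k|/2$, and their sum is at most $C(|k|^{-1}+|k|^{-\nu}/N)$. The other terms have $|k+iN|\ge\max(|k|/2,|i|N/3)$, and their sum is at most $C|k|^{-\nu}L/N$. Since $L=o(N)$, the claim follows. Consequently,
\begin{equation}\label{den}
|\Gamma_k(x)|\ge c\br k^{-\nu}\qquad\text{if }|k|\le2h\text{ and }|x-k|\le1/2 .
\end{equation}
This is the only place where the lower bound in A.2 is used.

\medskip\noindent
\underline{Step 2: the response to a plane wave.} For every real $x$,
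\begin{equation}\label{W}
W(x):=\sum_{|k|\le2h}\br k^{2\nu}|\Gamma_k(x)|^2\le C\min(1,h/|x|)^\mu+Ch^{2\nu+1}/N .
\end{equation}
To prove this, note that the remainders in \eqref{alias} contribute at most $Ch^{2\nu+1}/N^2$. If $h\ge N/4$, each integer $j$ equals $j(k,x)$ for at most $Ch/N$ values of $k$, so the main terms contribute at most $Ch^{2\nu+1}/N$. If $h<N/4$, the map $k\mapsto j(k,x)$ is injective and $\br k\le\min(\br j,2h)$. The main terms then contribute at most
\[
C\sum_j\min(1,h/\br j)^{2\nu}\br{x-j}^{-2}.
\]
This sum is bounded. For $|x|\ge h$, splitting it at $|j|=|x|/2$ bounds it by $C(h/|x|)^{2\nu}+C/|x|$, which proves \eqref{W}.

\medskip\noindent
\underline{Step 3: the noise.} Let $m\in\Delta$. The function $m_1\vartheta+m_2$ has a zero in $[-1,1]$, and $|m_1|\le b$, so $|J_m|\ge h/b$. Also $J_m\subset\Theta:=[-4F/b,4F/b]$, because $|m_2|\le a$ and $|m_1|>b/2$ unless $m=0$, in which case $b=1$. On $J_m$ we have $1/w\le CLF/b$, and the integer $k$ in \eqref{one} satisfies $|k|\le2h$. By \eqref{den} and \eqref{key}, the noise part of \eqref{one} has variance at most
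\begin{equation}\label{noise}
C\,\frac{LF}b\cdot\frac bh\cdot\frac{h^{2\nu}}{n_l}\le\frac{CLR}\kappa .
\end{equation}
These parts are centered. They depend on $z$ only through the factor $e(-m\cdot z)$, so they are uncorrelated for different $m$, in the same block or not.

\medskip\noindent
\underline{Step 4: the signal.} Let $\sigma=0$. Averaging first over $z$ and then over $\theta$ shows that \eqref{one} has mean $f_m$. By \eqref{dft},
\[
\EE\big(|\tilde Y_k|^2\,\big|\,\theta\big)=\sum_{m'}|f_{m'}|^2|\Gamma_k(m'\cdot\theta)|^2 .
\]
For given $\vartheta$ and $k$, at most $C\min(b,a/|\vartheta|)$ points $m\in\Delta$ satisfy $|m_1\vartheta+m_2-k|\le1/2$, as one sees by fixing $m_1$ or $m_2$. By \eqref{layout}, this number divided by $w(\vartheta)$ is at most $CLa$. Using \eqref{den}, then \eqref{W}, \eqref{key} and $N\ge n_l$, we find
\begin{align}
\sum_{m\in\Delta}\EE|\tilde f_{m,l}|^2&\le\frac{CLab^2}{h^2}\sum_{m'}|f_{m'}|^2\int_\Theta W(m_1'\vartheta+m_2')\,d\vartheta\nonumber\\
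&\le CLab\sum_{m'}|f_{m'}|^2\Big(\frac R\kappa+\frac{I(m')}h\Big),\label{signal}
\end{align}
where
\[
I(m')=\frac bh\int_\Theta\min\Big(1,\frac h{|m_1'\vartheta+m_2'|}\Big)^\mu d\vartheta\le\frac{8F}h .
\]
If $F=h$, then $I(m')\le8$. Otherwise $F=a$ and $\mu=1$. With $Z=\max(1,4a|m_1'|/b,|m_2'|)$, we then have
\[
I(m')\le b\int_\Theta\frac{d\vartheta}{\br{m_1'\vartheta+m_2'}}\le\frac{Ca\ln(2Z)}Z .
\]
If $Z\ge a$, this is at most $CL$. If $Z<a$, then $a(m')\le\min(a,2Z)$ and $b(m')\le b$, and it is at most $CLa/a(m')$. Thus $I(m')\le CLv_\Delta(m')$ in all cases, and the bracket in \eqref{signal} is at most $CLv_\Delta(m')/\kappa$.

If $R\le1/N$, the bracket is at most $9/\kappa$. This is clear when $F=h$. Otherwise $\kappa=u/a\le1/a$ and $h=1$, so $I(m')/h\le8a\le8/\kappa$.

\medskip\noindent
\underline{Step 5: batches.} The $\kappa_l$ are monotone in $\alpha_l$ and at most $b$. Their sums over two batches therefore differ by at most $b$. Each sum is at least $Q/L^2-b\ge Q/(2L^2)$, because $\Delta$ is active. If independent variables have variances at most $V/\kappa_l$, their weighted average \eqref{batch} has variance at most $2L^2V/Q$. Applying this to \eqref{noise} and \eqref{signal} gives \eqref{var}. $\Box$

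\medskip
By A.3 and H\"older's inequality, the wavelet coefficients of a level with parameters $(a,b)$ have squared $\ell^2$-norm at most $C\rho'(a,b)^{-2}$. Meyer wavelets are band-limited, so
\begin{equation}\label{energy}
\sum_{m\in\Delta}|f_m|^2\le C\rho'(a,b)^{-2}
\end{equation}
for every block. Since $s_1',s_2'>1/2$, it follows that $\sum|f_m|\le C$, and Lemma~\ref{lem:var} applies.

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:dev}.} Put
\[
X_i=\sum_{\Delta\text{ active}}\lambda_\Delta\sum_{m\in\Delta}|f_m^{(i)}-f_m|^2 .
\]
Let $\Delta$ be active, and let $\Delta'$ have parameters $a'\le a$ and $b'\le b$. By \eqref{mono}, $\lambda_{\Delta'}\ge(a/a')\lambda_\Delta\ge a/a'$. Hence $v_\Delta(m')\le\max(1,\lambda_{\Delta'})$ for every block $\Delta'$ and every $m'\in\Delta'$.

Conditionally on the earlier stages, the residuals at stage $i$ are observations of $f-f^{(i-1)}$ in model \eqref{model}. Apply Lemma~\ref{lem:var} to this function; its proof allows complex values. Multiply by $\lambda_\Delta$ and sum over the at most $CL^2$ active blocks, each of which has at most $Cab$ elements. This gives
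\[
\EE X_i\le\frac CL\big(R+H(R)+\EE X_{i-1}\big).
\]
Since $X_0\le CMN$ and $R\ge1/(MN)$, we get $\EE X_L\le CR/L+C(C/L)^LMN\le CR/L$. Finally, $\|f^{(L)}-f\|^2\le X_L+R$, and Markov's inequality completes the proof. $\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:up}.} Write $r=r_{MN}$ and $y=2rL^{14S}$. By \eqref{rlow}, $r\ge1/(MN)$.

Every block with $\rho(a,b)^{-2}\ge y$ is active at all levels $R\ge2r$. To see this, choose $\lambda\ge L^7$ with $\rho(\lambda a,\lambda b)^{-2}=2r$. Definition \eqref{r} forces $Q(\lambda a,\lambda b,2r)>\lambda^2ab$, and \eqref{mono} then gives $Q(a,b,R)>\lambda ab$. As $\rho'=\rho$ for $p\ge2$, summing \eqref{energy} over the remaining blocks yields $H(R)\le C_0yL$ for $R\ge2r$, with some constant $C_0\ge1$.

If $C_0yL>1$, the theorem follows from the trivial bound $\|\hat f-f\|^2\le CL^2$. Otherwise choose $R_0\in\mathcal G$ between $C_0yL$ and $2C_0yL$. Lemma~\ref{lem:dev} applies at every level $R\ge R_0$ in $\mathcal G$. The runs at a given level are independent, so $f$ fails to be $R_0$-compatible with probability at most
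\[
CL\,2^L(C/L)^{L/2}\le(MN)^{-2}.
\]
If $f$ is $R_0$-compatible, so is $\hat f$. Some run at level $R_0$ is then within $(2R_0)^{1/2}$ of both, and $\|\hat f-f\|^2\le8R_0$. The risk is therefore at most $8R_0+CL^2(MN)^{-2}\le CrL^{14S+1}$. $\Box$

\medskip
Since $\rho(a,b)=(b/a)^{s_-}a^S$ and $a^{1+\mu}b=(b/a)a^{2+\mu}$, the definition of $\bar s$ gives
\begin{equation}\label{sbar}
\rho(a,b)\ge(a^{1+\mu}b)^{\bar s},\qquad\text{and likewise}\qquad\rho'(a,b)\ge(a^{1+\mu}b)^{\bar s'} .
\end{equation}

\noindent{\bf Proof of Theorem~\ref{th:sparse}.} We have $2s_i'>1>d$. Put $\delta=S-S'\in(0,1]$. Since $S'>1$, one has $2SS'>2(1+\delta)\ge(2+\mu)\delta$. This is equivalent to $2S'/(2+\mu)>2S/(2S+2+\mu)$, and the right side is at least $d$. Hence $2\bar s'>d$.

\medskip\noindent
\underline{Omitted wavelets.} At level $R=1/N$ we have $Q=na^{-\mu}/N$. An omitted wavelet thus has $a^{1+\mu}b\ge cn/(NL^7)$. By \eqref{sbar}, the squares of the omitted coefficients sum to at most $CL(NL^7/n)^{2\bar s'}$. This is $O(n^{-d})$, because $N\le M^{1/\gamma}\le n^{1/\gamma}$, $L\le C\ln n$ and $2\bar s'(1-1/\gamma)>d$.

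\medskip\noindent
\underline{Kept wavelets.} Consider one level and put $V=a^{1+\mu}b/n$. By A.3, $\sum_{k_1,k_2}|\beta_\omega|^p\le C\rho(a,b)^{-p}(ab)^{1-p/2}$. Together with \eqref{sbar}, this gives
\[
\sum_{k_1,k_2}\min(\beta_\omega^2,T_\omega^2)\le CL^4\min\big\{V,\ V^{1-p/2}(nV)^{-p\bar s}\big\}\le CL^4n^{-d}.
\]
For the last step, both entries equal $n^{-d}$ at $V=n^{-d}$, and the second decreases in $V$ because $p\bar s\ge2ps_-/3>2/3>1-p/2$. At most $CL^2$ levels contain kept wavelets, so
\begin{equation}\label{ideal}
\sum_{\omega\text{ kept}}\min(\beta_\omega^2,T_\omega^2)\le CL^6n^{-d}.
\end{equation}

\noindent
\underline{The iteration.} At stage $i$, the $L$ estimates of $\beta_\omega$ have the form $\beta_\omega+\varepsilon_{\omega j}+\eta_{\omega j}$, $j=1,\dots,L$, corresponding to \eqref{batch}. Put $\bar\eta_\omega=(L^{-1}\sum_j\eta_{\omega j}^2)^{1/2}$. By Lemma~\ref{lem:var} with $v_\Delta\equiv1$, conditionally on the earlier stages,
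\[
\EE\varepsilon_{\omega j}^2\le CL^3a^\mu/n=CT_\omega^2/L,\qquad\sum_\omega\EE\bar\eta_\omega^2\le\frac CL\|f-f^{(i-1)}\|^2 .
\]
The first bound uses that the $\varepsilon_m$ are uncorrelated, and the second uses Bessel's inequality.

Let $\Omega_i$ be the event that, at each of the stages $1,\dots,i$ and for every kept $\omega$, fewer than $L/4$ of the $|\varepsilon_{\omega j}|$ exceed $T_\omega$. These variables are independent in $j$, and at most $CL^2MN$ wavelets are kept. Hence
\[
\Pr(\Omega_L^c)\le CL^3MN\,2^L(C/L)^{L/4}\le(MN)^{-2}.
\]
Fewer than $L/4$ of the $|\eta_{\omega j}|$ can exceed $2\bar\eta_\omega$. On $\Omega_i$, the median is therefore within $T_\omega+2\bar\eta_\omega$ of $\beta_\omega$. Soft thresholding is a contraction, so the thresholded median is within $\min(|\beta_\omega|,2T_\omega)+2\bar\eta_\omega$ of $\beta_\omega$. By \eqref{ideal}, the numbers $x_i=\EE[\|f^{(i)}-f\|^2\,\II(\Omega_i)]$ satisfy
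\[
x_i\le CL^6n^{-d}+(C/L)\,x_{i-1},\qquad x_0\le C .
\]
Thus $x_L\le CL^6n^{-d}$. The final truncation does not increase the error once $L\ge2\|f\|$, and it limits the contribution of $\Omega_L^c$ to $CL^2(MN)^{-2}$. $\Box$

\subsection{Proof of the corollaries.}

{\bf Proof of Corollary~\ref{cor:rates}.} (a) Suppose that $R=\rho(a,b)^{-2}>n^{-d}$. By \eqref{sbar}, $a^{1+\mu}b<n^{d/(2\bar s)}=n^{1-d}$. Since $n^{-d}n_l\le1$ for all $l$,
\[
Q(a,b,R)\ge Q(a,b,n^{-d})=n^{1-d}a^{-\mu}>ab .
\]
Hence $r_{MN}\le n^{-d}$, and \eqref{rlow} gives equality.

(b) The condition in \eqref{r} holds if and only if at least one of the following does, where the last is present only for $\nu>1/2$:
\[
a\ge M,\qquad\rho^2(ab)^{2\nu+1}\ge M^{2\nu+1}N^\alpha,\qquad\rho^2a^{1+\mu}b\ge MN^\alpha,\qquad\rho^2a(ab)^{2\nu}\ge M^{2\nu}N^\alpha .
\]
Each is a linear constraint with nonnegative coefficients on $(\ln a,\ln(b/a))\in[0,\infty)^2$. Under each, the linear function $\ln\rho$ is minimized at a point with $a=1$ or $a=b$. The first constraint gives the fifth number in the statement. The second gives the third number, since $S\ge2s_-$. The third gives the first two numbers. The last gives the fourth number at $a=b$. At $a=1$ it adds nothing, since $u^{1/(2\nu)}\ge\min(u,u^{1/(2\nu+1)})$. $\Box$

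\medskip\noindent
{\bf Proof of Corollary~\ref{cor:fgn}.} Put $\delta=(1-\alpha)/2<1/2$, and let $k,j$ range over the integers in $(-N/2,N/2]$. For $v\in\mathbb R^N$, let $P(x)=\sum_iv_ie(xt_i)$. We claim that
\begin{equation}\label{circ}
v^T\Sigma_N^lv\asymp N^{-\alpha}\int_{-N/2}^{N/2}|P(x)|^2|x|^{-2\delta}dx\asymp N^{-\alpha}\sum_k|P(k)|^2\br k^{-2\delta}.
\end{equation}
The first relation is the spectral representation. For the second, let $|y|\le1/2$, and let $U_y$ be the unitary matrix that maps $(P(k))_k$ to $(P(k+y))_k$. Its entries are values of the Dirichlet kernel, and are bounded by $C/(1+|\br k-\br j|)$. Multiplying entry $(k,j)$ by $(\br j/\br k)^\delta$ therefore changes it by at most
\[
C\max(\br k,\br j)^{\delta-1}\min(\br k,\br j)^{-\delta}.
\]
The matrix of these bounds has bounded norm, by Schur's test with the weights $\br j^{-1/2}$. So $U_y$ and its inverse $U_{-y}$ are uniformly bounded on $\ell^2$ with weights $\br k^{-2\delta}$. That is,
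\[
\sum_k|P(k+y)|^2\br k^{-2\delta}\asymp\sum_k|P(k)|^2\br k^{-2\delta}.
\]
The distance from $k+y$ to $N\ZZ$ lies between $|y|\br k$ and $2\br k$, and $|y|^{-2\delta}$ is integrable. Integrating over $y$ proves \eqref{circ}.

Now filter each record by multiplying $\tilde Y_{k,l}$ by $\br k^\delta$. The filter is invertible, and by \eqref{circ} the filtered errors satisfy A.1 with $\alpha_l=\alpha$. The filtered data follow \eqref{model}, with $g_l$ replaced by a finite real combination of its translates. Each Fourier coefficient of the kernel is multiplied by $\br k^\delta$, where $k$ is the residue of its frequency modulo $N$. The new kernel satisfies the upper bound of A.2 with $\bar\nu$ at all frequencies, and the lower bound at frequencies of modulus at most $N/2$.

Theorem~\ref{th:low} uses only the upper bound. The other two theorems use the lower bound only in \eqref{den}, so it suffices to check that $h_l=o(N)$. One always has $\kappa_l\le N^{1/(2\bar\nu+1)}$, which settles the case $\bar\nu\ge1/2$. If $\bar\nu<1/2$ and $M\le N$, an active block satisfies $a^{2+2\bar\nu}\le MN\le N^2$, so $a=o(N)$ as well. $\Box$

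\end{document}
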